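\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\mean}{\int_{\mathbb T}}

\begin{document}
\title{\bf The sharp quasi-orthogonality exponent for nested Galerkin approximations of block complex, inf-sup stable and strongly monotone problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.}
Galerkin approximations on nested subspaces of a Hilbert space need not obey the Pythagorean identity. We prove that the sum of $N$ consecutive squared increments is at most $C(\kappa)N^{\beta}$ times the initial squared error, where $\beta=\frac2\pi\arccos\frac1\kappa$. This holds for linear problems whose Galerkin projections have norm at most $\kappa$. It also holds for strongly monotone Lipschitz operators whose two constants have ratio at most $\kappa$, with no potential, differentiability or compactness. Over all chains of nested subspaces the exponent is best possible for every $\kappa>1$. For the two-by-two block complex system of time-harmonic parabolic control, the best parameter-independent exponent is $1/2$. We deduce rate optimality of adaptive linear finite elements, with exact solves and a small marking parameter, for $-\operatorname{div}a(\nabla u)=f$ with any strongly monotone Lipschitz field $a$. We also obtain sharp growth exponents for triangular factors in the spectral norm.

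\noindent\hrulefill

\section{Introduction}

Our starting point is the distributed control of the heat equation with a time-harmonic target $y_de^{i\omega t}$. On a bounded domain $\Omega\subset\mathbb R^d$, the amplitudes $y$ of the state and $\zeta$ of the control solve
\begin{gather*}
\min_{y,\zeta}\ \frac12\int_\Omega|y-y_d|^2+\frac\nu2\int_\Omega|\zeta|^2,\\
\text{s.t.}\quad i\omega y-\Delta y=\zeta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{gather*}
where $\nu>0$. Choose a subspace of $H_0^1(\Omega)$ with a real basis, mass matrix $M$ and stiffness matrix $K$. The discrete state and the scaled adjoint state then satisfy
\begin{equation}\label{MAIN}
\begin{pmatrix}M&\sqrt\nu(K-i\omega M)\\ \sqrt\nu(K+i\omega M)&-M\end{pmatrix}x=\begin{pmatrix}b\\0\end{pmatrix},
\end{equation}
where $b$ is the load vector of $y_d$.

Krendl et al.\ \cite{KSZ} gave parameter-independent stability estimates and preconditioners for \eqref{MAIN}, and Zheng et al.\ \cite{ZZZ} gave an alternating splitting iteration. The unconditionally convergent BASI iteration of Salkuyeh and Pourbagher \cite{SP} rests on the following observation. Put $\theta=1+\nu\omega^2$, $W=\sqrt\theta M$, $T=\sqrt\nu K$ and
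\[
\Sigma_1=\frac1{\sqrt\theta}\begin{pmatrix}1&-i\omega\sqrt\nu\\ i\omega\sqrt\nu&-1\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The matrices $\Sigma_1,\Sigma_2$ are Hermitian and unitary, and they anticommute. The matrix in \eqref{MAIN} is $\Sigma_1\otimes W+\Sigma_2\otimes T$. Left multiplication by $\Sigma_1\otimes I$ turns it into
\begin{equation}\label{ROT}
I\otimes W+S\otimes T,\qquad S=\Sigma_1\Sigma_2=-S^H,\quad S^2=-I,
\end{equation}
which splits into the complex symmetric matrices $W\pm iT$. Thus a multiplier that changes no Galerkin solution reduces an indefinite problem to problems whose numerical ranges lie in a quadrant.

These works treat one discrete space. Adaptive methods, nested iteration and Gaussian elimination pass through a chain $X_0\subset X_1\subset\cdots$ of spaces, with approximations $u_0,u_1,\dots$ of a solution $u$. Their analysis needs an inequality
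\begin{equation}\label{QO}
\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le C(N)\,\|u-u_0\|^2,
\end{equation}
called quasi-orthogonality. For a symmetric positive definite (SPD) problem in its energy norm, $C(N)=1$. Quasi-optimality of each $u_k$ gives only $C(N)=O(N)$. We ask what the true growth is, for \eqref{MAIN} and in general.

A form of quasi-orthogonality is one of the four axioms from which Carstensen et al.\ \cite{CFPP} derive optimal rates for adaptive finite elements. It was verified for compact perturbations of symmetric problems in \cite{MN,FFP}. Feischl \cite{Fe} showed that $C(N)=o(N)$ is enough for the theory. By estimating $LU$ factors in Schatten norms, he also proved
\[
C(N)=O(N^{1-\delta})\quad\text{for some }\delta>0
\]
for all \emph{linear} uniformly inf-sup stable problems. In the linear case the increments form a basic sequence, so an exponent below one also follows from the $\ell^p$ estimates of Gurarii and Gurarii \cite{GG} and James \cite{Ja}. Related bounds are given in \cite{MS,Ni}. We know of no earlier determination of the best exponent. For \emph{nonlinear} problems, the proofs known to us use an energy functional \cite{GMZ,BFMPS}, or smoothness together with a compactness argument \cite{FFP}.

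We use the following notation. Hilbert spaces may be real or complex, $(\cdot,\cdot)$ is the inner product, and $\ip vw=\re(v,w)$. The spectral norm is $\|\cdot\|_2$, and $\mean$ is the mean value over the unit circle. For a sequence $(c_n)$ we put $c_n''=c_{n+1}-2c_n+c_{n-1}$. Given $\kappa>1$, we always set
\[
\phi=\arccos\frac1\kappa,\qquad \beta=\frac{2\phi}{\pi},\qquad\text{so that}\quad 1-\beta=\frac2\pi\arcsin\frac1\kappa\ge\frac{2}{\pi\kappa}.
\]

In this paper we prove \eqref{QO} with $C(N)=O(N^\beta)$ for every strongly monotone Lipschitz operator whose constants have ratio at most $\kappa$. A version for variational inequalities is included (Theorem~\ref{T1}). We then show that a change of equations like \eqref{ROT} exists for every linear scheme whose nested projections are bounded by $\kappa$, so the same exponent applies there (Theorem~\ref{T2}). The exponent is sharp when arbitrary nested subspaces are admitted, and for \eqref{MAIN} it equals $1/2$ (Theorems~\ref{T3} and~\ref{T4}). Section~\ref{S5} gives the consequences for adaptive methods and triangular factorizations. Discrete problems are assumed to be solved exactly throughout.

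\section{The quasi-orthogonality estimate}

A nonlinear operator gives information only about pairs $u_j,u_k$, and none about their linear combinations. We therefore add up the pairwise inequalities with nonnegative weights and analyze the sum by a Fourier transform in the level index. This is in the spirit of the multiplier method of Zames and Falb \cite{ZF}. The first lemma supplies the weights.

\begin{lemma}\label{L1}
Let $N\ge1$, $\rho=1-1/N$, $\tau=(1-\beta)/4$ and
\[
c(z)=(1-\rho z)^{1-\beta}\big(|1-\rho z|^{-2}-\tau\big)=\sum_{n\in\mathbb Z}c_nz^n,\qquad |z|=1 .
\]
The $c_n$ are real and decay exponentially, and the following hold.
\begin{enumerate}
\item[(i)] $|\im c(z)|\le\cot\phi\,\re c(z)$ for $|z|=1$.
\item[(ii)] $c_n''\ge0$ and $c_n''+c_{-n}''\ge0$ for $n\ge1$.
\item[(iii)] $c_{-1}''=v_1-\tau$ and $c_{-n}''=v_n$ for $n\ge2$, where $v_n\ge0$ and $\sum_{n\ge1}(N+n-1)v_n\le2N^\beta$.
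\end{enumerate}
\end{lemma}

\begin{proof}
Since $|1-\rho z|^{-2}\ge1/4>\tau$, we have $|\arg c(z)|\le(1-\beta)\pi/2=\pi/2-\phi$. This is (i).

Let $\lambda$ be the probability measure on $(0,1)$ with density proportional to $t^{\beta-1}(1-t)^{-\beta}$. Its moments are the Taylor coefficients of $(1-z)^{-\beta}$, so
\[
(1-\rho z)^{-\beta}=\int\frac{d\lambda(t)}{1-\rho tz},\qquad\int t\,d\lambda(t)=\beta .
\]
Write $c=p-\tau q$ with $p(z)=(1-\rho z)^{-\beta}/(1-\rho/z)$ and $q(z)=(1-\rho z)^{1-\beta}$. Expansion in geometric series (with $0^0=1$) gives
\begin{align*}
p_n&=\int\frac{(\rho t)^n}{1-\rho^2t}\,d\lambda(t),& p_{-n}&=\rho^n(1-\rho^2)^{-\beta}&&(n\ge0),\\
q_n&=-\int\rho(1-t)(\rho t)^{n-1}d\lambda(t),& q_{-n}&=0&&(n\ge1),
\end{align*}
and $q_0=1$. Nonnegative geometric sequences are convex, so $c_n''\ge0$ for $n\ge2$.

Next, $(1-\rho t)^2-(1-t)(1-\rho^2t)=t(1-\rho)^2\ge0$. Hence
\[
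p_1''=\int\frac{(1-\rho t)^2}{1-\rho^2t}\,d\lambda(t)\ge1-\beta=4\tau .
\]
Also $q_1''=q_2-2q_1+1\le3$, and therefore $c_1''\ge\tau$.

For negative indices we obtain the formulas in (iii) with
\[
v_n=(1-\rho^2)^{-\beta}(1-\rho)^2\rho^{n-1}.
\]
In particular $c_{-1}''\ge-\tau$, which completes (ii). Finally,
\[
\sum_{n\ge1}(N+n-1)v_n=(1-\rho^2)^{-\beta}\big((N-1)(1-\rho)+1\big)\le2N^\beta. \qedhere
\]
\end{proof}

In the next lemma, $r_k$ plays the role of the residual of $u_k$.

\begin{lemma}\label{L2}
Let $u_0,\dots,u_N$ and $r_0,\dots,r_N$ be vectors in a Hilbert space, and let $B\ge0$. Suppose that for all $j<k$
\begin{gather}
\ip{r_k}{u_k-u_j}\le0,\qquad \ip{r_j}{u_j-u_k}\le B,\label{H1}\\
\|r_k-r_j\|^2+\|u_k-u_j\|^2\le2\kappa\ip{r_k-r_j}{u_k-u_j}.\label{H2}
\end{gather}
Then
\[
\sum_{k=1}^N\ip{r_k-r_{k-1}}{u_k-u_{k-1}}\le4\pi\kappa N^\beta B .
\]
\end{lemma}

\begin{proof}
Identify the real span of the given vectors, with the inner product $\ip\cdot\cdot$, with some $\mathbb R^m$. Extend both sequences to $\mathbb Z$ by keeping them constant for $k\le0$ and for $k\ge N$. Then \eqref{H1} and \eqref{H2} hold for all integers $j<k$. Put
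\[
d_k=u_k-u_{k-1},\qquad g_k=r_k-r_{k-1},\qquad s_n=\sum_{k\in\mathbb Z}\ip{r_k}{u_k-u_{k-n}} .
\]
The sum $s_n$ has at most $N+|n|-1$ nonzero terms. So $s_0=0$, and for $n\ge1$
\begin{gather}
s_n\le0,\qquad s_{-n}\le(N+n-1)B,\label{S1}\\
s_n+s_{-n}=\sum_k\ip{r_k-r_{k-n}}{u_k-u_{k-n}}.\label{S2}
\end{gather}
For $|z|=1$ define
\[
D=\sum_kd_kz^k,\quad G=\sum_kg_kz^k,\quad f=G^HD,\quad h=\tfrac12\big(G^HG+D^HD\big).
\]
Note that $|f|\le h$.

We first show that, for every real exponentially decaying sequence $(a_n)$ with symbol $a(z)=\sum a_nz^n$,
\begin{equation}\label{ID}
\sum_na_n''s_n=\mean af .
\end{equation}
Fix $k$ and expand $\sum_na_n''(u_k-u_{k-n})$ in the increments $d_j$. The coefficient of $d_j$ is $\sum_{n>k-j}a_n''$ if $j\le k$, and $-\sum_{n\le k-j}a_n''$ if $j>k$. Both equal $a_{k-j}-a_{k+1-j}$. All sums converge absolutely, and so
\[
\sum_na_n''s_n=\sum_{k,j}(a_{k-j}-a_{k+1-j})\ip{r_k}{d_j}=\sum_{k,j}a_{k-j}\ip{g_k}{d_j}=\mean af .
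\]

Now let $c$ be the function of Lemma~\ref{L1}. Apply \eqref{ID} to $a_n=(c_n+c_{-n})/2$, whose symbol is $\re c$. By \eqref{S2},
\[
\mean\re c\,\re f=\sum_{n\ge1}\frac{c_n''+c_{-n}''}2\sum_k\ip{r_k-r_{k-n}}{u_k-u_{k-n}} .
\]
This identity used neither \eqref{H1} nor \eqref{H2}. It therefore also holds for the pairs of sequences $(r,r)$ and $(u,u)$, with $G^HG$ and $D^HD$ in place of $f$. Its weights are nonnegative by Lemma~\ref{L1}(ii), so \eqref{H2} gives
\begin{equation}\label{AV}
\mean\re c\,\big(\re f-h\cos\phi\big)\ge0 .
\end{equation}
Pointwise we have $\cos\phi\,\re f+\sin\phi\,|\im f|\le|f|\le h$. Together with Lemma~\ref{L1}(i), this yields
\[
\re(cf)\ge\re c\,\big(\re f-\cot\phi\,|\im f|\big)\ge\frac{\re c\,(\re f-h\cos\phi)}{\sin^2\phi}.
\]
By \eqref{ID} and \eqref{AV}, it follows that $\sum_nc_n''s_n\ge0$. On the other hand, \eqref{S1} and Lemma~\ref{L1}(ii),(iii) give
\[
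\sum_nc_n''s_n\le\sum_{n\ge1}v_ns_{-n}-\tau s_{-1}\le2N^\beta B-\tau s_{-1}.
\]
Consequently
\[
\sum_k\ip{g_k}{d_k}=s_1+s_{-1}\le s_{-1}\le\frac{8N^\beta B}{1-\beta}\le4\pi\kappa N^\beta B.\qedhere
\]
\end{proof}

Let $X$ be a Hilbert space, and let $F:X\to X$ satisfy, for some $\mu>0$ and all $v,w\in X$,
\begin{equation}\label{MON}
\ip{F(v)-F(w)}{v-w}\ge\mu\|v-w\|^2,\qquad\|F(v)-F(w)\|\le\Lambda\|v-w\| .
\end{equation}
Let $X_0\subseteq X_1\subseteq\cdots\subseteq X_\infty$ be nonempty closed convex subsets of $X$. By the contraction principle, each $X_k$ contains exactly one $u_k$ with
\begin{equation}\label{VI}
\ip{F(u_k)}{u_k-v}\le0\qquad\text{for all }v\in X_k .
\end{equation}
For a subspace $X_k$ this is the Galerkin equation. Put $u=u_\infty$ and
\[
\mathcal E_k=\|u-u_k\|^2+\Lambda^{-1}\ip{F(u)}{u_k-u}.
\]
The second term is nonnegative. It vanishes when $X_\infty=X$, since then $F(u)=0$.

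\begin{theorem}\label{T1}
Let \eqref{MON} hold with $\Lambda/\mu\le\kappa$. Then the solutions of \eqref{VI} satisfy, for every $N\ge1$,
\[
\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le16\pi\kappa^4N^\beta\,\mathcal E_0 .
\]
In particular, \eqref{QO} holds for the equation $F(u)=0$ with $C(N)=16\pi\kappa^4N^\beta$.
\end{theorem}

\begin{proof}
Scale $F$ so that $\Lambda=1$, and put $r_k=F(u_k)$. Then \eqref{MON} implies \eqref{H2}, and \eqref{VI} implies the first inequality in \eqref{H1}.

To find $B$, put $e_j=\|u_j-u\|$ and $l_j=\ip{F(u)}{u_j-u}\ge0$. From \eqref{MON}, and \eqref{VI} with $v=u_0$,
\[
\kappa^{-1}e_j^2+l_j\le\ip{r_j}{u_j-u}\le\ip{r_j}{u_0-u}\le e_je_0+l_0 .
\]
Multiply by $2\kappa$ and use $2\kappa e_je_0\le e_j^2+\kappa^2e_0^2$. This gives $e_j^2+l_j\le2\kappa^2\mathcal E_0$. Hence
\[
\ip{r_j}{u_j-u_k}\le e_j(e_j+e_k)+l_j-l_k\le4\kappa^2\mathcal E_0=:B .
\]
The claim follows from Lemma~\ref{L2}, because $\|u_k-u_{k-1}\|^2\le\kappa\ip{r_k-r_{k-1}}{u_k-u_{k-1}}$.
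\end{proof}

\section{Inf-sup stable linear problems}

Consider a Petrov--Galerkin scheme for a bounded sesquilinear form, with nested trial spaces and nested test spaces of equal finite dimensions. Suppose that the ratio of the continuity constant to each discrete inf-sup constant is at most $\kappa$. Then $u_k=P_ku$, with linear projections satisfying
\begin{equation}\label{PR}
P_jP_k=P_{\min(j,k)},\qquad\|P_k\|\le\kappa .
\end{equation}
We use nothing but \eqref{PR}.

The next lemma shows that the $u_k$ are also the Galerkin solutions of a coercive problem. The idea is that of the Helson--Szeg\H o theorem \cite{HS}. The tool is Arveson's distance formula \cite{Ar}, in the following form. \emph{Let numbers $m_{jk}$, $1\le j<k\le n$, be given. Suppose that for each $l$ the rectangular matrix $(m_{jk})_{j\le l<k}$ has spectral norm at most $\delta$. Then they are the strictly upper triangular entries of an $n\times n$ matrix of spectral norm at most $\delta$.} For real data this matrix can be taken real, by passing to its entrywise real part.

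\begin{lemma}\label{L3}
Let $d_1,\dots,d_n$ be a basis of a Hilbert space such that $\|\sum_{k\le l}t_kd_k\|\le\kappa\|\sum_{k\le n}t_kd_k\|$ for all $l$ and all scalars $t_k$. Then there is a linear operator $H$ on this space with
\[
\|H-I\|\le\sin\phi,\qquad(Hd_k,d_j)=0\quad\text{for }j<k .
\]
\end{lemma}

\begin{proof}
Take unit vectors $x\in\spn\{d_1,\dots,d_l\}$ and $y\in\spn\{d_{l+1},\dots,d_n\}$. Then
\[
1\le\kappa^2\|x-(x,y)y\|^2=\kappa^2\big(1-|(x,y)|^2\big),
\]
so $|(x,y)|\le\sin\phi$.

Apply the Gram--Schmidt process forwards and backwards. This gives orthonormal bases $(e_j)$ and $(f_k)$ with
\[
\spn\{e_j\}_{j\le l}=\spn\{d_j\}_{j\le l},\qquad\spn\{f_k\}_{k>l}=\spn\{d_k\}_{k>l}.
\]
The numbers $m_{jk}=(f_k,e_j)$, $j<k$, satisfy the hypothesis of the distance formula with $\delta=\sin\phi$. So there is an operator $G$ with $\|G\|\le\sin\phi$ and $(Gf_k,e_j)=(f_k,e_j)$ for $j<k$. Put $H=I-G$. Since $d_k\in\spn\{f_k,\dots,f_n\}$ and $d_j\in\spn\{e_1,\dots,e_j\}$, we get $(Hd_k,d_j)=0$ for $j<k$.
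\end{proof}

\begin{theorem}\label{T2}
Let $P_0,P_1,\dots$ be projections on a Hilbert space satisfying \eqref{PR}, and let $u_k=P_ku$. Then, for every $N\ge1$,
\[
\sum_{k=1}^N\|u_k-u_{k-1}\|^2\le64\pi\kappa^5N^\beta\|u-u_0\|^2 .
\]
\end{theorem}

\begin{proof}
After deleting repeated terms we may assume that all $d_k=u_k-u_{k-1}$ are nonzero. We have $P_ld_k=d_k$ for $k\le l$ and $P_ld_k=0$ for $k>l$. So $d_1,\dots,d_N$ are linearly independent, and Lemma~\ref{L3} applies on their span.

Put $F=\kappa H$. Then $\|F\|\le2\kappa$ and $\|Fv-\kappa v\|^2\le(\kappa^2-1)\|v\|^2$, that is,
\begin{equation}\label{DISC}
\|Fv\|^2+\|v\|^2\le2\kappa\ip{Fv}{v}.
\end{equation}
The vectors $r_k=F(u_k-u_N)$ thus satisfy \eqref{H2}. For $j<k$, Lemma~\ref{L3} gives $\ip{r_k}{u_k-u_j}=0$. Since $u_j-u_k=(P_j-P_k)(u-u_0)$, we also have
\[
\ip{r_j}{u_j-u_k}=\ip{F(u_j-u_k)}{u_j-u_k}\le8\kappa^3\|u-u_0\|^2=:B .
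\]
Now \eqref{DISC} and Lemma~\ref{L2} give $\sum_k\|d_k\|^2\le2\kappa\cdot4\pi\kappa N^\beta B$.
\end{proof}

Both theorems apply to every subchain. This leads to a bound that does not involve $N$.

\begin{corollary}\label{C1}
Assume the setting of Theorem~\ref{T2}, or that of Theorem~\ref{T1} with $X_\infty=X$. For $\varepsilon>0$, the number of indices $k$ with $\|u_k-u_{k-1}\|>\varepsilon\|u-u_0\|$ is at most
\[
C(\kappa)\,\varepsilon^{-\pi/\arcsin(1/\kappa)} .
\]
\end{corollary}

\begin{proof}
Given $n$ such indices $k$, keep only the level $0$ and the levels $k-1$ and $k$. This subchain has at most $2n$ steps, so $n\varepsilon^2\le64\pi\kappa^5(2n)^\beta$. It remains to note that $2/(1-\beta)=\pi/\arcsin(1/\kappa)$.
\end{proof}

\section{Sharpness of the exponent}

The extremal example is a finite section of Babenko's weighted trigonometric system \cite{Ba}.

\begin{theorem}\label{T3}
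For every $\kappa>1$ and $N\ge1$ there are an operator $A$ on an $N$-dimensional complex Hilbert space, nested subspaces $X_k$ of dimension $k$, and a vector $u\ne0$ with the following properties. One has $\|A\|\le1$ and $\ip{Av}v\ge\|v\|^2/\kappa$ for all $v$, and the Galerkin approximations of $u$ satisfy
\[
\|u_k-u_{k-1}\|^2\ge\frac{N^{\beta-1}}{2\kappa}\,\|u-u_0\|^2,\qquad k=1,\dots,N .
\]
Hence the exponents in Theorems~\ref{T1} and~\ref{T2} and in Corollary~\ref{C1} cannot be improved.
\end{theorem}

\begin{proof}
Identify $v\in\mathbb C^N$ with $v(z)=\sum_kv_kz^k$, and let $Z$ be the lower shift matrix. Define the inner product and the operator by
\[
(v,w)=\mean|1-z|^\beta v\bar w,\qquad(Av,w)=\mean(1-z)^\beta v\bar w=w^H(I-Z)^\beta v .
\]
The two bounds on $A$ hold because $|\arg(1-z)^\beta|<\phi$ for $z\ne1$.

Let $e_k$ be the coordinate vectors, $X_k=\spn\{e_1,\dots,e_k\}$ and $u=e_1+\dots+e_N$. The matrix $(I-Z)^\beta$ is unit lower triangular. Therefore $u_k=e_1+\dots+e_k$, and $\|e_k\|^2\ge(Ae_k,e_k)=1$.

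The number $(Au,u)$ is the coefficient of $z^{N-1}$ in $(1-z)^{\beta-2}$. Since $\Gamma$ is logarithmically convex and exceeds $1/2$ on $[1,2]$,
\begin{equation}\label{BN}
(Au,u)=\frac{\Gamma(N+1-\beta)}{\Gamma(2-\beta)\Gamma(N)}\le2N^{1-\beta}.
\end{equation}
Thus $\|u-u_0\|^2=\|u\|^2\le2\kappa N^{1-\beta}$.
\end{proof}

The matrices $W$ and $T$ in \eqref{ROT} are real and symmetric. This additional structure does not lower the exponent.

\begin{lemma}\label{L4}
For every $N$ there are real SPD matrices $W,T$ of order $2N$ and a nonzero $v\in\mathbb C^{2N}$ with the following property. If $v_k$ is the Galerkin approximation of $v$ for $W+iT$ in the first $2k$ coordinates, and $\|w\|^2=w^H(W+T)w$, then
\[
\sum_{k=1}^N\|v_k-v_{k-1}\|^2\ge\tfrac12\sqrt N\,\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Take $\beta=1/2$ in the previous proof, and write $e^{i\pi/4}(I-Z)^{1/2}=W_0+iT_0$ with $W_0,T_0$ Hermitian. Both are positive definite, because $0<\arg\big(e^{i\pi/4}(1-z)^{1/2}\big)<\pi/2$ for $z\ne1$. Moreover
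\[
w^H(W_0+T_0)w=\sqrt2\,\re\big(w^H(I-Z)^{1/2}w\big).
\]
Replace each entry $a+ib$ of $W_0$ and $T_0$ by the block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This gives real SPD matrices $W$ and $T$.

Let $J$ be the isometry that replaces each entry $t$ of a vector by the pair $(t,-it)/\sqrt2$. Then $WJ=JW_0$ and $TJ=JT_0$. For $v=Ju$ it follows that $v_k=Ju_k$. Each increment has squared norm $\sqrt2$, while $\|v\|^2\le2\sqrt2\sqrt N$ by \eqref{BN}.
\end{proof}

We return to the control problem. Equip the complex space $V=H_0^1(\Omega)$ with the norm
\[
\|v\|^2=\sqrt\theta\,\|v\|_{L^2}^2+\sqrt\nu\,\|\nabla v\|_{L^2}^2,
\]
and $V^2$ with the product norm. Let $V_0\subseteq V_1\subseteq\cdots$ be finite-dimensional subspaces of $V$ with real bases. Let $x_k\in V_k^2$ be the function given by \eqref{MAIN} for $V_k$, and let $x\in V^2$ solve the continuous optimality system.

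\begin{theorem}\label{T4}
For all $\nu>0$, $\omega\in\mathbb R$, $y_d\in L^2(\Omega)$, all such chains and all $N\ge1$,
\[
\sum_{k=1}^N\|x_k-x_{k-1}\|^2\le64\pi\sqrt N\,\|x-x_0\|^2 .
\]
Conversely, let $\Omega$ and $N$ be given, and let $\nu^{-1}+\omega^2$ be sufficiently large. Then there are a chain and a smooth target for which the sum is at least $\frac18\sqrt N\,\|x-x_0\|^2>0$.
\end{theorem}

\begin{proof}
Define operators on $V$ by $(\mathcal Wv,w)=\sqrt\theta\int_\Omega v\bar w$ and $\mathcal T=I-\mathcal W$. They are nonnegative and commute. The optimality system is
\[
\mathcal Ax=\begin{pmatrix}g\\0\end{pmatrix},\qquad\mathcal A=\Sigma_1\otimes\mathcal W+\Sigma_2\otimes\mathcal T,\qquad(g,w)=\int_\Omega y_d\bar w .
\]
Since $\Sigma_1$ and $\Sigma_2$ anticommute, $\mathcal A^2=I\otimes(\mathcal W^2+\mathcal T^2)$. Hence $\frac12I\le\mathcal A^2\le I$.

The operator $\mathcal U=2^{-1/2}(\Sigma_1+\Sigma_2)\otimes I$ is unitary and maps each $V_k^2$ onto itself. So multiplying the system by $\mathcal U$ leaves all $x_k$ unchanged. The Hermitian part of $\mathcal U\mathcal A$ is $2^{-1/2}I$. Theorem~\ref{T1} with $\kappa=\sqrt2$ and $\beta=1/2$ now gives the upper bound.

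For the converse, take $W,T$ from Lemma~\ref{L4}, and a real matrix $Y$ with $Y^TWY=I$ and $Y^TTY=\operatorname{diag}(\lambda_j)$. Fix $2N$ disjoint balls in $\Omega$. Once $\theta/\nu=\nu^{-1}+\omega^2$ is large, $\lambda_j\sqrt{\theta/\nu}$ exceeds the first Dirichlet eigenvalue of the $j$th ball for every $j$. There is then a real smooth function $\psi_j$, compactly supported in that ball, with
\[
\sqrt\theta\,\|\psi_j\|_{L^2}^2=1,\qquad\sqrt\nu\,\|\nabla\psi_j\|_{L^2}^2=\lambda_j .
\]
The basis $(\psi_1,\dots,\psi_{2N})Y^{-1}$ has $\sqrt\theta M=W$ and $\sqrt\nu K=T$. Let $V_k$ be spanned by its first $2k$ members, and regard the vectors $v,v_k$ of Lemma~\ref{L4} as elements of $V_N$.

Let $g$ be the orthogonal projection of $(\mathcal W+i\mathcal T)v$ onto $V_N$. Then $0<\|g\|\le\|v\|$. The $v_k$ are the Galerkin solutions of $(\mathcal W+i\mathcal T)w=g$, and the $\bar v_k$ are those of $(\mathcal W-i\mathcal T)w=\bar g$.

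Write $\Sigma_1(1,0)^T=\alpha_+\xi_++\alpha_-\xi_-$, where $\xi_\pm$ are orthonormal eigenvectors of $S$ for the eigenvalues $\pm i$. If $|\alpha_+|^2\ge1/2$, choose $y_d=\sqrt\theta g-\sqrt\nu\Delta g$. By \eqref{ROT}, the component of $x_k$ along $\xi_+$ is then $\alpha_+v_k$. Otherwise $|\alpha_-|^2\ge1/2$, and for the conjugate target the component along $\xi_-$ is $\alpha_-\bar v_k$. In both cases $x_0=0$ and $\|x\|^2\le2\|g\|^2\le2\|v\|^2$. Therefore
\[
\sum_{k=1}^N\|x_k-x_{k-1}\|^2\ge\tfrac14\sqrt N\,\|v\|^2\ge\tfrac18\sqrt N\,\|x-x_0\|^2.\qedhere
\]
\end{proof}

\section{Applications}\label{S5}

\subsection{Adaptive methods}

The next theorem shows that, for strongly monotone Lipschitz problems, the quasi-orthogonality axiom of \cite{CFPP} follows from estimator reduction and reliability. The passage from $C(N)=o(N)$ to linear convergence is due to Feischl \cite{Fe}, and we include it for completeness.

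\begin{theorem}\label{T5}
In the setting of Theorem~\ref{T1}, let numbers $\eta_k\ge0$ satisfy
\begin{equation}\label{EST}
\eta_{k+1}^2\le\gamma\eta_k^2+C_1\|u_{k+1}-u_k\|^2,\qquad\mathcal E_k\le C_2\eta_k^2\qquad(k\ge0),
\end{equation}
with $0<\gamma<1$. Then there are $C_3$ and $\gamma_*<1$, depending only on $\kappa,\gamma,C_1,C_2$, such that for all $l,n\ge0$
\begin{equation}\label{LIN}
\eta_{l+n}^2\le C_3\gamma_*^n\eta_l^2,\qquad\sum_{k=l}^\infty\|u_{k+1}-u_k\|^2\le C_3\eta_l^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $C=16\pi\kappa^4C_1C_2$ and $C'=(1+2C)/(1-\gamma)$. For $k\ge l$, Theorem~\ref{T1} applied to the chain $X_l,X_k,X_{k+1}$ gives $C_1\|u_{k+1}-u_k\|^2\le2C\eta_l^2$. By induction from \eqref{EST}, $\eta_k^2\le C'\eta_l^2$ whenever $k\ge l$.

Now sum \eqref{EST} over $k=l,\dots,l+n-1$ and apply Theorem~\ref{T1} to $X_l,\dots,X_{l+n}$. We obtain
\[
(1-\gamma)\sum_{k=l+1}^{l+n}\eta_k^2\le(1+Cn^\beta)\eta_l^2 .
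\]
Every term of this sum is at least $\eta_{l+n}^2/C'$, so $\eta_{l+n}^2\le(C')^2n^{\beta-1}\eta_l^2$. Choose $n_0$ with $(C')^2n_0^{\beta-1}\le1/2$. Iteration gives $\eta_{l+n}^2\le2C'\,2^{-n/n_0}\eta_l^2$ for all $n$. The second claim follows by summing $\|u_{k+1}-u_k\|^2\le16\pi\kappa^4C_2\eta_k^2$.
\end{proof}

For a concrete case, let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz domain, let $f\in L^2(\Omega)$, and consider
\[
-\operatorname{div}a(\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
The standard adaptive loop computes the exact conforming piecewise linear Galerkin solution $u_k$ on a mesh $\mathcal M_k$. For each simplex $\sigma$, with $h_\sigma=|\sigma|^{1/d}$, it evaluates
\[
\eta_k(\sigma)^2=h_\sigma^2\|f\|_{L^2(\sigma)}^2+h_\sigma\big\|[a(\nabla u_k)\cdot\mathbf n]\big\|_{L^2(\partial\sigma\cap\Omega)}^2,
\]
where the brackets denote the jump. It marks a smallest set of simplices that carries at least the fraction $\vartheta$ of $\eta_k^2=\sum_\sigma\eta_k(\sigma)^2$. It then refines by newest vertex bisection, starting from an admissible initial mesh.

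\begin{corollary}\label{C2}
Let $a:\mathbb R^d\to\mathbb R^d$ be strongly monotone and Lipschitz continuous. It need not be a gradient or be differentiable. Then \eqref{LIN} holds for every $\vartheta\in(0,1]$. For sufficiently small $\vartheta$ the method is also rate optimal, in the following sense. If, for some $s>0$, the least estimator over all bisection meshes with at most $n$ added simplices is $O(n^{-s})$, then $\eta_k=O((\#\mathcal M_k)^{-s})$.
\end{corollary}

\begin{proof}
On $H_0^1(\Omega)$ with the gradient norm, the operator given by $(F(v),w)=\int_\Omega\big(a(\nabla v)\cdot\nabla w-fw\big)$ satisfies \eqref{MON}. We recall three standard properties of the estimator, to show that they need nothing more.

\emph{Stability.} For piecewise linear $v,w$, the field $a(\nabla v)-a(\nabla w)$ is piecewise constant and bounded by $\Lambda|\nabla(v-w)|$. By shape regularity, the estimators of $v$ and $w$ on any set of simplices differ by at most $C\|v-w\|$.

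\emph{Reduction.} A coarse function has no jumps inside coarse simplices, and each bisection multiplies $h_\sigma$ by $2^{-1/d}$. So, for a fixed coarse function, the squared estimator on refined simplices is multiplied by at most $2^{-1/d}$.

\emph{Reliability and discrete reliability.} Let $u_*$ be $u$ or the solution on a refinement, and put $e=u_*-u_k$. With a Scott--Zhang operator $I_k$ we have $\mu\|e\|^2\le-(F(u_k),e-I_ke)$. Elementwise integration by parts bounds the right side by $C\eta_k\|e\|$. For a refinement, $e-I_ke$ vanishes outside the refined simplices and their neighbours, so only their indicators occur. The same argument applies to any pair of nested meshes.

Stability, reduction and the marking rule give the first inequality in \eqref{EST} by Young's inequality, and reliability gives the second. So Theorem~\ref{T5} applies. Finally, \cite[Theorem~4.1]{CFPP} states that the loop is rate optimal for all sufficiently small $\vartheta$ under four axioms. These are stability, reduction, discrete reliability, and a quasi-orthogonality axiom that is implied by the second inequality in \eqref{LIN}.
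\end{proof}

\subsection{Triangular factors}

Part (a) of the next result gives the best exponent in the $LU$ estimate of \cite{Fe}. Part (b) concerns the class of matrices $W+iT$ studied by Higham \cite{Hi}. For this class the entrywise growth factor of Gaussian elimination is bounded independently of the order \cite{Dr,Zh}. In the spectral norm the behaviour of the factors is different.

\begin{corollary}\label{C3}
{\rm(a)} Let $A$ have $N\times N$ blocks, with square diagonal blocks of any sizes. Suppose that $\|A\|_2\le1$ and that all leading block submatrices satisfy $\|A_k^{-1}\|_2\le\kappa$. Write $A=LDU$ with $D$ block diagonal and $L,U$ unit block triangular. Then $L$, $U$ and their inverses have spectral norm at most $C(\kappa)N^{\beta/2}$. The exponent is best possible.

{\rm(b)} Let $A=W+iT$ with $W,T$ real SPD of order $n$, and write $A=R^TR$ with $R$ upper triangular. Then $\|R\|_2^2\le64\pi\sqrt{2n}\,\|A\|_2$. For every even $n$, some such matrix has $\|R\|_2^2\ge\frac18\sqrt n\,\|A\|_2$.
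\end{corollary}

\begin{proof}
(a) Let $Q_k$ be the coordinate projection onto the first $k$ blocks, and put $E_k=Q_k-Q_{k-1}$. The Galerkin projections are $P_k=U^{-1}Q_kU$, and they satisfy \eqref{PR}. For a vector $x$, the increment $d_k=U^{-1}E_kUx$ satisfies
\[
E_kd_k=E_kUx,\qquad d_k=(I-P_{k-1})E_kd_k,\qquad E_kAd_k=DE_kUx .
\]
Hence $\|E_kUx\|_2\le\|d_k\|_2\le2\kappa\|E_kUx\|_2$ and $\|D\|_2\le2\kappa$.

Theorem~\ref{T2} now bounds $\|U\|_2$, and the same argument for $A^H$ bounds $\|L\|_2$. For the inverses, use $U^{-1}=A^{-1}LD$ and $L^{-1}=DUA^{-1}$. The operator of Theorem~\ref{T3}, written in an orthonormal basis adapted to the $X_k$, has $\|U\|_2^2\ge N^\beta/(8\kappa^3)$.

(b) Use the norm $\|w\|^2=w^H(W+T)w$, for which
\[
2^{-1/2}\|w\|^2\le|w^HAw|\le\|w\|^2 .
\]
In this norm $e^{-i\pi/4}(W+T)^{-1}A$ satisfies \eqref{MON} with $\mu=2^{-1/2}$ and $\Lambda=1$. With blocks of size one, the increments of $x$ are $d_k=R^{-1}E_kRx$, and triangularity gives $|d_k^HAd_k|=|(Rx)_k|^2$. Therefore
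\[
2^{-1/2}\sum_k\|d_k\|^2\le\|Rx\|_2^2\le\sum_k\|d_k\|^2 .
\]
The upper bound follows from Theorem~\ref{T1} and $\|x\|^2\le\sqrt2\,\|A\|_2\|x\|_2^2$.

For the lower bound, take the example of Lemma~\ref{L4} with $N=n/2$. A congruence with a real upper triangular matrix preserves the chain and achieves $W+T=I$. Then $\|A\|_2\le1$. Splitting each increment into two loses at most a factor $2$ in the sum of squares. Hence
\[
\|R\|_2^2\ge2^{-1/2}\cdot\tfrac12\cdot\tfrac12\sqrt{n/2}=\tfrac18\sqrt n.\qedhere
\]
\end{proof}

\section{Conclusion}

Over all chains of nested subspaces, the quasi-orthogonality constant has the exact order $N^{\frac2\pi\arccos(1/\kappa)}$. The order is the same for linear schemes with projections bounded by $\kappa$ and for strongly monotone Lipschitz problems with $\Lambda/\mu\le\kappa$. For the time-harmonic control system the worst order, uniformly in $\nu$ and $\omega$, is $\sqrt N$. Since the exponent is below one, rate optimality of adaptive methods for strongly monotone Lipschitz problems requires no energy functional. Our lower bounds use specially constructed subspaces, and we do not claim that locally refined meshes attain them. Nonlinear problems that are stable but not monotone are not covered.

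\begin{thebibliography}{99}\small
\bibitem{Ar} W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal. 20 (1975) 208--233.
\bibitem{Ba} K.I. Babenko, On conjugate functions, Dokl. Akad. Nauk SSSR 62 (1948) 157--160.
\bibitem{BFMPS} P. Bringmann, M. Feischl, A. Mira\c ci, D. Praetorius, J. Streitberger, On full linear convergence and optimal complexity of adaptive FEM with inexact solver, Comput. Math. Appl. 180 (2025) 102--129.
\bibitem{CFPP} C. Carstensen, M. Feischl, M. Page, D. Praetorius, Axioms of adaptivity, Comput. Math. Appl. 67 (2014) 1195--1253.
\bibitem{Dr} S.W. Drury, Fischer determinantal inequalities and Higham's conjecture, Linear Algebra Appl. 439 (2013) 3129--3133.
\bibitem{Fe} M. Feischl, Inf-sup stability implies quasi-orthogonality, Math. Comp. 91 (2022) 2059--2094; arXiv:2008.12198.
\bibitem{FFP} M. Feischl, T. F\"uhrer, D. Praetorius, Adaptive FEM with optimal convergence rates for a certain class of nonsymmetric and possibly nonlinear problems, SIAM J. Numer. Anal. 52 (2014) 601--625.
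\bibitem{GMZ} E.M. Garau, P. Morin, C. Zuppa, Quasi-optimal convergence rate of an AFEM for quasi-linear problems of monotone type, Numer. Math. Theory Methods Appl. 5 (2012) 131--156.
\bibitem{GG} V.I. Gurarii, N.I. Gurarii, On bases in uniformly convex and uniformly smooth Banach spaces, Izv. Akad. Nauk SSSR Ser. Mat. 35 (1971) 210--215.
\bibitem{HS} H. Helson, G. Szeg\H o, A problem in prediction theory, Ann. Mat. Pura Appl. 51 (1960) 107--138.
\bibitem{Hi} N.J. Higham, Factorizing complex symmetric matrices with positive definite real and imaginary parts, Math. Comp. 67 (1998) 1591--1599.
\bibitem{Ja} R.C. James, Super-reflexive spaces with bases, Pacific J. Math. 41 (1972) 409--419.
\bibitem{KSZ} W. Krendl, V. Simoncini, W. Zulehner, Stability estimates and structural spectral properties of saddle point problems, Numer. Math. 124 (2013) 183--213.
\bibitem{MS} C.A. McCarthy, J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, Comm. Pure Appl. Math. 18 (1965) 191--201.
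\bibitem{MN} K. Mekchay, R.H. Nochetto, Convergence of adaptive finite element methods for general second order linear elliptic PDEs, SIAM J. Numer. Anal. 43 (2005) 1803--1827.
\bibitem{Ni} N. Nikolski, Sublinear dimension growth in the Kreiss matrix theorem, St. Petersburg Math. J. 25 (2014) 361--396.
\bibitem{SP} D.K. Salkuyeh, M. Pourbagher, A new block alternating splitting iteration method for solving a class of two-by-two block complex linear systems, arXiv preprint, September 2021.
\bibitem{ZF} G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
\bibitem{Zh} T. Zhang, Sharp condition-number bounds for growth factors of Higham matrices in Gaussian elimination, arXiv:2604.23024 (2026).
\bibitem{ZZZ} Z. Zheng, G.-F. Zhang, M.-Z. Zhu, A block alternating splitting iteration method for a class of block two-by-two complex linear systems, J. Comput. Appl. Math. 288 (2015) 203--214.
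\end{thebibliography}

\end{document}
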